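# Lyapunov Exponents of Optimal Trajectories for a Linear Quadratic Problem with a Cone of Controls

Claude

*Autonomous unpublished manuscript*

## Foreword

We determine, in every dimension, the possible sets of Lyapunov exponents of optimal trajectories in a stabilizable, infinite horizon linear quadratic problem, when the input matrix and the closed convex cone of controls are arbitrary. From dimension three on, these are exactly the Suslin sets of positive numbers that have a least and a greatest element. In dimension four, one nonnegative control can already produce an interval of exponents.

## Introduction

Smirnov [1] showed that the optimal trajectories of a stabilizable linear quadratic problem with a cone of controls have positive Lyapunov exponents, and so do their adjoint functions. If the cone is a subspace, the optimal feedback is linear, and by Lyapunov's theorem a problem in $\mathbb R^n$ has at most $n$ exponents. We ask what replaces this theorem for a general cone.

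Call the set of exponents of the nonzero optimal trajectories the *spectrum*. We allow an arbitrary input matrix, whereas in [1] it is the identity. We prove that a set is the spectrum of a problem in $\mathbb R^n$ if and only if it is a nonempty subset of $(0,\infty)$ and

- it has at most two points, when $n=1$;
- it is compact, when $n=2$;
- it is a Suslin (analytic) set with a least and a greatest element, when $n\ge3$.

Thus the decay rates of a strictly convex, autonomous, undiscounted problem in $\mathbb R^3$ need not form a Borel set. The constructions use $n+1$ controls and cones that need not be polyhedral. For the identity input matrix we prove a separate result: when $n=4$ and the cone is a ray, the spectrum contains an interval for a nonempty open set of system matrices.

Optimality conditions and duality for constrained regulators were developed by Heemels et al. [2], Goebel [3], and Goebel and Subbotin [4]. Decay rates of unconstrained regulators were estimated by Estévez and Yakubovich [5]. We know of no earlier study of the spectrum in the constrained case. Suslin sets of exponents were obtained by Barabanov and Volkov [6] and by Izobov and Il'in [7] for nonautonomous equations, with no requirement of optimality. Boldrin and Montrucchio [8] and Sorger [9] made prescribed dynamics optimal by means of heavy discounting. We borrow their idea of choosing the value function first. Zelikin et al. [10] found chaos in a Fuller-type problem with controls in a triangle, where the origin is reached in finite time. Simpson [11] observed chaotic convergence to an equilibrium numerically in a Filippov system.

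Section 1 reduces the problem to a flow on a sphere and proves the necessity of the conditions above. Sufficiency is proved for $n=2$ in Section 2 and for $n\ge3$ in Section 3. Section 4 treats a single nonnegative control.

## 1 The adjoint flow

As in [1], a star denotes transposition, $\pi_K$ is the projection onto $K$, and
$$\chi[x(\cdot)]=-\limsup_{t\to\infty}\frac1t\ln|x(t)|.$$
Consider the problem
$$\frac12\int_0^\infty(|x|^2+|u|^2)\,dt\longrightarrow\inf,\qquad \dot x=Cx+Bu,\quad u(t)\in K,\quad x(0)=x_0\in\mathbb R^n,$$
where $K$ is a closed convex cone. We call $(C,B,K)$ a *regulator of order $n$* if the infimum $W(x_0)$ is finite for all $x_0$. The optimal pair then exists and is unique, being the point of least norm in a closed convex subset of $L_2$.

Let $\mathcal H$ be the class of functions that are positively homogeneous of degree two and have a Lipschitz gradient. It contains the convex function
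$$h(q)=\max_{u\in K}\big(-\langle q,Bu\rangle-\tfrac12|u|^2\big)=\tfrac12|\pi_K(-B^*q)|^2. \tag{1}$$
The Hamiltonian system is
$$\dot x=Cx-\nabla h(q),\qquad \dot q=-C^*q-x. \tag{2}$$
The adjoint function of [1] is $p=-q$. Our first lemma is a version of the duality in [3, 4].

**Lemma 1.1.** For every regulator there is a convex $U\in\mathcal H$, positive off the origin, such that the field $F(q)=C^*q+\nabla U(q)$ has the following properties.

1. The $L_2$ solutions of (2) are exactly the pairs $(\nabla U(q),q)$ with $\dot q=-F(q)$. Their first components are exactly the optimal trajectories.
2. Every nonzero such pair satisfies $0<\chi[x(\cdot)]=\chi[q(\cdot)]<\infty$.
3. We have
$$|F(q)|^2=|C^*q|^2+2h(q). \tag{3}$$

**Proof.** The pairs $\xi=(x,u)\in L_2$ with $\dot x=Cx+Bu$ form a Hilbert space on which $E\xi=x(0)$ is bounded. Let $\mathcal C$ be the cone of pairs with $u(t)\in K$. The functional
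$$J_q(\xi)=\tfrac12\|\xi\|^2-\langle q,E\xi\rangle$$
has the unique minimizer $\xi_q=\pi_{\mathcal C}E^*q$ on $\mathcal C$. Hence $U(q)=-\min J_q=\frac12\|\xi_q\|^2$ is convex and has the Lipschitz gradient $E\xi_q$.

The function $U$ is the conjugate of $W$. Since $W$ is finite and convex, it has a subgradient everywhere, so the optimal pairs are exactly the $\xi_q$. By homogeneity $W(x)\le\text{const}\,|x|^2$, whence $U(q)\ge c|q|^2$ with $c>0$. Since $\langle\nabla U,q\rangle=2U$, the norms of $\nabla U(q)$ and $q$ are comparable.

Let $\xi=(x,u)\in\mathcal C$ and $\dot q=-C^*q-x$. For $\xi'=(x',u')\in\mathcal C$, integration by parts gives
$$J_{q(0)}(\xi')=\int_0^T\!\big(\tfrac12|x'-x|^2-\tfrac12|x|^2+\tfrac12|u'|^2+\langle q,Bu'\rangle\big)dt+J_{q(T)}(\xi'(T+\cdot)).$$
If $(x,q)\in L_2$ solves (2), take $u=\pi_K(-B^*q)$ and let $T\to\infty$. This shows that $\xi=\xi_{q(0)}$.

Conversely, suppose that $\xi=\xi_{q(0)}$. The term $|x'-x|^2$ is of second order along segments issuing from $\xi$, so $\xi$ also minimizes the sum of the other, convex, terms. The restriction $u'|_{[0,T]}$ and the tail $\xi'(T+\cdot)$ can be chosen independently. Therefore $u=\pi_K(-B^*q)$ and $x(T)=\nabla U(q(T))$. This proves the first statement.

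The first integral $\langle q,Cx\rangle+\frac12|x|^2-h(q)$ vanishes on $L_2$ solutions, which gives (3). It follows that
$$\frac d{dt}U(q)=-h(q)-\tfrac12|\nabla U(q)|^2. \tag{4}$$
So $q$ decays exponentially. Its exponent is finite because $F$ is Lipschitz. ∎

We call $F$ the *adjoint field*. The next lemma allows us to prescribe it.

**Lemma 1.2.** For every matrix $C$ and every strongly convex $h\in\mathcal H$ there is a regulator $(C,B,K)$ with $n+1$ controls satisfying (1). If $U\in\mathcal H$ is positive off the origin and $F=C^*q+\nabla U$ satisfies (3), then $F$ is its adjoint field.

**Proof.** Let $L$ be a Lipschitz constant of $\nabla h$, and let $l$ be the conjugate of $h$. The function $l(v)-|v|^2/2L$ is finite, convex and homogeneous of degree two. It therefore equals $\frac12g(v)^2$ for a sublinear $g\ge0$. Put
$$K=\{(v,w)\in\mathbb R^n\times\mathbb R: w\ge g(\sqrt L\,v)\},\qquad B(v,w)=-\sqrt L\,v.$$
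The maximum in (1) is then the conjugate of $l$, which is $h$. Since $BK=\mathbb R^n$, we have a regulator.

By (3), every absolutely continuous curve satisfies
$$\tfrac12|\dot q+C^*q|^2+h(q)=\tfrac12|\dot q+F(q)|^2-\frac d{dt}U(q).$$
Thus solutions of $\dot q=-F(q)$ minimize the integral of the left side with fixed ends. The Euler equation is (2), with $x=-\dot q-C^*q$. These solutions decay exponentially by (4), so Lemma 1.1 applies. ∎

The equation $\dot q=-F(q)$ induces a flow of the directions $e=q/|q|$, and
$$\chi[q(\cdot)]=\liminf_{t\to\infty}\frac1t\int_0^t\rho(e(s))\,ds,\qquad \rho(e)=\langle F(e),e\rangle. \tag{5}$$
We call $\rho$ the *rate*.

**Theorem 1.3.** The spectrum of a regulator is a Suslin subset of $(0,\infty)$ with a least and a greatest element. It is compact if $n=2$ and has at most two points if $n=1$.

**Proof.** By (5), the spectrum is the range of a Borel function on the sphere, so it is a Suslin set. Each of its elements is the integral of $\rho$ against an invariant probability measure, namely a weak limit of time averages. The least and greatest such integrals are attained at ergodic measures. They belong to the spectrum by Birkhoff's theorem.

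On a circle, either the flow is a single periodic orbit, or every orbit tends to a rest point. In the second case the spectrum is the image of the compact set of rest points under $\rho$. For $n=1$ there are only two directions. ∎

Every set $\{\alpha,\beta\}\subset(0,\infty)$ occurs for $n=1$: in Lemma 1.2 take $C=0$, $F(q)=\alpha q$ for $q\le0$, and $F(q)=\beta q$ for $q\ge0$. Note also that the spectrum of a direct product of regulators is the union of their spectra.

## 2 Regulators of order two

Write $q=re(\theta)$ with $e(\theta)=(\cos\theta,\sin\theta)$, and let $J$ be the rotation through $\pi/2$. Suppose that the skew-symmetric part of $C^*$ is $-\omega J$, $\omega>0$. Then
$$F=-\omega Jq+\nabla\big(\tfrac12r^2\rho(\theta)\big),\qquad \dot\theta=v(\theta):=\omega-\tfrac12\rho'(\theta).$$
Put $N(\theta)=|F(e(\theta))|=(\rho^2+v^2)^{1/2}$. By (3), $N$ is determined by $C$ and $h$.

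**Lemma 2.1.** A direction $\theta$ is a rest point if and only if $N'(\theta)=2\omega$. Its rate is then $N(\theta)$.

**Proof.** Eliminating $x$ from (2), we obtain
$$\ddot q=2\omega J\dot q+\nabla\big(\tfrac12r^2N^2\big). \tag{6}$$
The function $e^{-\mu t}e(\theta)$ with $\mu>0$ solves (6) exactly when $\mu=N(\theta)$ and $N'(\theta)=2\omega$. Now use Lemma 1.1. ∎

For $\mu>0$, let $G_{\mu,\varphi}$ be the linear field with matrix $\left(\begin{smallmatrix}\mu&2\omega\\0&\mu\end{smallmatrix}\right)$ in the basis $e(\varphi),Je(\varphi)$. With $\vartheta=\theta-\varphi$, its functions $\rho,v,N$ are
$$\rho_\mu=\mu+\omega\sin2\vartheta,\qquad v_\mu=2\omega\sin^2\vartheta,\qquad N_\mu^2=\mu^2+2\mu\omega\sin2\vartheta+4\omega^2\sin^2\vartheta. \tag{7}$$
Since $N_\mu N_\mu'=2\omega\rho_\mu-2\mu v_\mu$, we have $N_\mu'\le2\omega$, with equality only when $\sin\vartheta=0$.

Given $\alpha$ and $\omega$, we choose $C$ as follows. Let $G=G_{\alpha,0}$, let the symmetric matrix $P$ solve $G^*P+PG=I$, and put $C^*=G-\epsilon_0P$. For small $\epsilon_0>0$ we have $\operatorname{tr}C>0$, and the form $|Gq|^2-|C^*q|^2$ is positive definite. Hence
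$$h=\tfrac12\big(r^2N^2-|C^*q|^2\big) \tag{8}$$
is strongly convex whenever $r^2(N^2-N_\alpha^2)$ is convex.

**Theorem 2.2.** Every nonempty compact set $\Sigma\subset(0,\infty)$ is the spectrum of a regulator of order two.

**Proof.** Put $\alpha=\min\Sigma$, $\beta=\max\Sigma$ and $\theta_1=(\beta+1-\alpha)/2\omega$. Define $g\ge0$ on $[0,\theta_1]$ by
$$g^2=(\alpha+2\omega\theta)^2-N_\alpha^2=2\alpha\omega(2\theta-\sin2\theta)+4\omega^2(\theta^2-\sin^2\theta).$$
The square roots of the last two terms have positive second derivatives on an interval $(0,\theta_0)$, $\theta_0<1$, independent of $\omega$. Choose $\omega$ so large that $\theta_1<\theta_0$. Then $g''>0$ on $(0,\theta_1]$.

Let $L$ solve $L''+L=0$ and be tangent to $g$ at $\theta_1$. Then $L<g$ on $[0,\theta_1)$, so $L$ has a zero $\theta_*\in(0,\theta_1)$. Extend $g$ by $L$ on $[\theta_1,\theta_*+\pi]$ and by zero on $[\theta_*+\pi,2\pi]$. Now $g\ge0$ and $g''+g\ge0$ in the sense of distributions. Thus $r^2g^2$ is convex, and it belongs to $\mathcal H$.

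Put $N_0=(N_\alpha^2+g^2)^{1/2}$. We have $N_0'=2\omega$ on $[0,\theta_1]$, and we claim that $N_0'<2\omega$ elsewhere. Only the arc on which $N_0=M:=(N_\alpha^2+L^2)^{1/2}$ needs attention. Write $M^2=c_0+c_1\cos(2\theta+c_2)$. The equation $M'=2\omega$ gives a quadratic equation for this cosine and determines the corresponding sine. So it has at most two roots modulo $\pi$. One is $\theta_1$. Since $M''(\theta_1)<0$ and $M'(\theta_*)=N_\alpha'(\theta_*)<2\omega$, the other lies in $(\theta_*,\theta_1)$. The claim follows.

Take a smooth $f:\mathbb R\to[0,1]$ with zero set $\Sigma$, and solve
$$\xi'=f(N_0-\epsilon\xi),\qquad \xi(0)=0,$$
on $(-1,2)$. Multiply $\xi$ by a fixed cutoff equal to one near $[0,\theta_1]$, and extend it periodically. The result is bounded in $C^2$ uniformly for small $\epsilon>0$. Hence for $N=N_0-\epsilon\xi$ and small $\epsilon$, the function (8) is strongly convex and defines a regulator.

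For small $\epsilon$, the equality $N'(\theta)=2\omega$ holds exactly when $\theta\in[0,\theta_1]$ and $N(\theta)\in\Sigma$. Since $N(0)=\alpha$ and $N(\theta_1)>\beta$, Lemma 2.1 shows that the spectrum is $\Sigma$. ∎

In the next section we need a cycle joining two rest points with arbitrary rates.

**Lemma 2.3.** Let $0<\alpha<\beta$. There is a regulator of order two, with strongly convex $h$, such that $v>0$ except at two directions $\theta_\alpha,\theta_\beta$, and $F=G_{\mu,\theta_\mu}$ in a sector around $\theta_\mu$ for $\mu=\alpha,\beta$.

**Proof.** Take $\omega=\beta$ and compare $G_{\alpha,0}$ with $G_{\beta,\varphi}$. The difference $N_\beta^2-N_\alpha^2$ is $\beta^2-\alpha^2$ plus a harmonic of order two. As $\varphi$ varies, the amplitude of this harmonic fills the interval
$$[\,2\omega(R_\beta-R_\alpha),\ 2\omega(R_\beta+R_\alpha)\,],\qquad R_\mu=(\mu^2+\omega^2)^{1/2}.$$
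This interval contains $\beta^2-\alpha^2=R_\beta^2-R_\alpha^2$. So we can choose $\varphi$ and a vector $b$ with $N_\beta^2-N_\alpha^2=\langle b,e\rangle^2$.

At a zero of $\langle b,e\rangle$, the functions $N_\alpha,N_\beta$ have equal values and equal derivatives. The common derivative is not $2\omega$, since otherwise the common value would be both $\alpha$ and $\beta$. Define a regulator by (8) with
$$N^2=N_\alpha^2+\langle b,e\rangle_+^2,\qquad s_+=\max(s,0).$$
By Lemma 2.1 it has exactly two rest points, $\theta_\alpha\in\{0,\pi\}$ and $\theta_\beta\in\{\varphi,\varphi+\pi\}$. Near $\theta_\mu$ we have $N=N_\mu$.

Put $\vartheta=\theta-\theta_\mu$. A solution of $\dot q=-G_{\mu,\theta_\mu}q$ starting at a small $\vartheta<0$ stays in the sector where $N=N_\mu$. It solves (6) and decays. Hence $F=G_{\mu,\theta_\mu}$ on this side of $\theta_\mu$. In particular, $v>0$ on both arcs between the rest points.

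For small $\vartheta>0$, the difference $D=\rho-\rho_\mu$ satisfies
$$v^2=v_\mu^2-D(\rho+\rho_\mu),\qquad D'=2D\,\frac{\rho+\rho_\mu}{v+v_\mu}. \tag{9}$$
Convexity of $U$ in the direction $Je$ gives, almost everywhere,
$$\rho-v'\ge\langle C^*Je,Je\rangle=\operatorname{tr}C-\langle C^*e,e\rangle\ge-|C^*e|.$$
At $\theta_\mu$ we have $|C^*e|<N=\mu$. Thus $v\le k\vartheta$ for small $\vartheta>0$, with $k<2\mu$.

The second equation in (9) now yields $D=O(\vartheta^{2+c})$ for some $c>0$. The first then yields $v=o(\vartheta)$. Using the second again, we see that $D$ vanishes faster than every power of $\vartheta$. The same holds for all its derivatives, by differentiation of
$$D'=2v_\mu\Big(1-\sqrt{1-D(2\rho_\mu+D)/v_\mu^2}\Big).$$

We may therefore cut $D$ off to zero near $\vartheta=0$, keeping $v>0$ for $\vartheta>0$, by a change of $\rho$ that is arbitrarily small in $C^3$. Then $U$ remains positive and (8) remains strongly convex. Lemma 1.2 completes the proof. ∎

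## 3 Regulators of order three and higher

**Theorem 3.1.** Let $n\ge3$, and let $\Sigma\subset(0,\infty)$ be a Suslin set with least element $\alpha$ and greatest element $\beta$. Then $\Sigma$ is the spectrum of a regulator of order $n$.

We place the cycle of Lemma 2.3 on the equator of a sphere and make nearby orbits spiral towards it. As in Bowen's example (see Takens [12]), their time averages are governed by the times spent near the two rest points. We shall prescribe these times along each spiral while keeping $h$ convex.

**Proof.** By taking products with scalar regulators, we may assume that $n=3$ and $\alpha<\beta$. Four parameters $\delta,\epsilon,\kappa,\zeta_1$ will be chosen sufficiently small, in this order.

Let $C_0,U_0,h_0,\omega,\rho,v$ belong to the regulator of Lemma 2.3. Put $\vartheta_\mu=\theta-\theta_\mu$ modulo $2\pi$. Fix $\Delta>0$ such that the sectors $|\vartheta_\mu|\le2\Delta$ are disjoint and (7) holds in a neighborhood of each.

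Write $q=(y,z)$, $y=re(\theta)$, $\zeta=z/r$, and take $C=C_0\oplus0$. Our fields have the form
$$F=(-\omega Jy,0)+\nabla\big(r^2\psi(\theta,\zeta)\big),$$
and $h$ is defined by (3). The equation $\dot q=-F(q)$ gives
$$\dot\theta=\omega-\psi_\theta,\qquad \dot\zeta=2\zeta\psi-(1+\zeta^2)\psi_\zeta. \tag{10}$$
Also $|F|^2=r^2\big[(2\psi-\zeta\psi_\zeta)^2+(\omega-\psi_\theta)^2+\psi_\zeta^2\big]$.

*Step 1. The decay of $z$.* Put $Z=\zeta\,\partial/\partial\zeta$. Let $a(\theta)\in[0,1]$ be smooth, equal to one for $|\vartheta_\alpha|\le\delta$ and to zero for $|\vartheta_\alpha|\ge2\delta$, with $a'=O(1/\delta)$. Let $b(\zeta)$ be smooth, even, nonincreasing in $|\zeta|$, equal to one near zero and to zero for $|\zeta|\ge\epsilon$. By making $b$ vary slowly with $\ln|\zeta|$, we ensure that $|Z^jb|\le\delta$ for $j=1,2,3$. Set
$$\gamma=\beta-(\beta-\alpha)a(\theta)b(\zeta),\qquad \psi_1=\tfrac12\big(\rho(\theta)+\gamma\zeta^2\big).$$
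The corresponding field $F_1$ has $h_1=h_0(y)+\frac12z^2E$, where
$$E=(\gamma+\tfrac12Z\gamma)^2-\rho Z\gamma-v\gamma_\theta+\tfrac14\zeta^2\big((Z\gamma)^2+\gamma_\theta^2\big).$$

Outside the region $|\vartheta_\alpha|\le2\delta$, $|\zeta|\le\epsilon$, we have $E=\beta^2$. Inside it $v=O(\delta^2)$, and so
$$\partial_z^2(\tfrac12z^2E)=E+\tfrac32ZE+\tfrac12Z^2E=\gamma^2+O(\delta)+O_\delta(\epsilon).$$
The other second derivatives of $z^2E$ are $O_\delta(\epsilon)$. Since $\gamma\ge\alpha$, the function $h_1\in\mathcal H$ is strongly convex. We also take $\epsilon$ so small that $\omega-\partial_\theta\psi_1\ge v/2$.

*Step 2. Passage through the two meridians.* Let $\eta_\alpha(\zeta),\eta_\beta(\zeta)$ be smooth nonnegative functions satisfying the following condition:

**(A)** they vanish to infinite order at zero, have $C^3$ norm at most one, and are supported in the interior of $\{b=1\}$.

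The constants in Steps 2 and 3 do not depend on the choice of these functions. Let $c$ be a smooth cutoff equal to one on $[-\Delta,\Delta]$ and supported in $(-2\Delta,2\Delta)$. Put
$$m_\mu=(\vartheta_\mu^2+\eta_\mu^2)^{1/2},\qquad g=\tfrac12\sum_{\mu=\alpha,\beta}c(\vartheta_\mu)\vartheta_\mu m_\mu,\qquad \psi=\psi_1-\kappa g.$$
With $V=r^2g$ we have
$$h=h_1-\kappa\langle F_1,\nabla V\rangle+\tfrac12\kappa^2|\nabla V|^2.$$

We check that $V$, $|\nabla V|^2$ and $\langle F_1,\nabla V\rangle$ have uniformly Lipschitz gradients. For $|\zeta|\ge\epsilon$ they depend only on $y$, so it suffices to consider bounded $\zeta$. In the sector around $\theta_\mu$, the derivatives of $g$ of order $j\le3$ are $O(m_\mu^{2-j})$. This bounds the second derivatives of $V$ and $|\nabla V|^2$ where $m_\mu>0$.

The function $r^{-2}\langle F_1,\nabla V\rangle$ is a combination of $g,g_\theta,g_\zeta$ with smooth coefficients. Up to sign, the coefficients of $g_\theta$ and $g_\zeta$ are the right sides of (10) for $\psi_1$. The first is $O(|\vartheta_\mu|)$. On the support of $g_\zeta$, the second equals $\zeta(\rho-\gamma)=O(|\vartheta_\mu|)$. So the second derivatives are again bounded where $m_\mu>0$. All three gradients tend to zero as $m_\mu\to0$. Since $\{m_\mu=0\}$ lies in a plane, the Lipschitz bounds follow.

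For small $\kappa$, therefore, $h\in\mathcal H$ is strongly convex, and $U=U_0+\frac12\gamma z^2-\kappa V$ is positive off the origin. By Lemma 1.2, $F$ is the adjoint field of a regulator. Its rate is
$$\hat\rho=\frac{\rho+\gamma\zeta^2-2\kappa g}{1+\zeta^2}. \tag{11}$$
For $|\vartheta_\mu|\le\Delta$ we have
$$g_\theta=\frac{2\vartheta_\mu^2+\eta_\mu^2}{2m_\mu},\qquad \dot\theta\ge\tfrac12\kappa m_\mu. \tag{12}$$
Outside these two sectors, $\dot\theta$ is bounded below by a positive constant.

*Step 3. The return map.* Put $\ell=-\ln|\zeta|$. Let $\gamma_0(\theta)$ and $g_0(\theta)$ be the values of $\gamma$ and $g$ at $\zeta=0$. Where $b=1$, equations (10) become
$$\dot\ell=\gamma_0-\rho+2\kappa g-\kappa(1+\zeta^2)g_\zeta/\zeta,\qquad \dot\theta=v+\kappa g_\theta-\tfrac12\gamma_0'\zeta^2.$$
Define
$$w(\theta)=\frac{\gamma_0-\rho+2\kappa g_0}{v+\kappa g_0'},\qquad d=\int_0^{2\pi}w\,d\theta.$$
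The function $w$ is bounded. For $|\vartheta_\mu|\le\Delta$ its denominator is even in $\vartheta_\mu$, while $\rho-\mu$ and $g_0$ are odd. Hence
$$d\ge2(\beta-\alpha)\int_{2\delta}^\Delta\frac{d\vartheta}{2\omega\sin^2\vartheta+\kappa\vartheta}-\text{const},$$
with a constant independent of small $\delta$ and $\kappa$. Taking $\delta$, and then $\kappa$, small enough gives $d>0$.

Condition (A) implies $\eta_\mu\le|\zeta|^3$ and $|\eta_\mu'|\le\zeta^2$. In the sector around $\theta_\mu$,
$$g-g_0=O(|\vartheta_\mu|\eta_\mu),\qquad g_\theta-g_0'=O(\eta_\mu),\qquad g_\zeta=O(|\vartheta_\mu\eta_\mu'|).$$
Together with (12), this yields
$$\Big|\frac{d\ell}{d\theta}-w\Big|\le\text{const}\Big(|\zeta|+\sum_\mu\min\{1,|\zeta|^3/|\vartheta_\mu|\}\Big).$$
In particular $d\ell/d\theta$ is bounded, so $\zeta$ changes by a bounded factor during one turn. Integrating, we find that the values of $\ell$ at successive crossings of $\theta=\theta_\alpha$ satisfy
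$$\ell_{k+1}=\ell_k+d+O(e^{-\ell_k}).$$

Choose $\zeta_1$ so small that a turn starting at $0<|\zeta|<\zeta_1$ stays in $\{b=1\}$ and increases $\ell$ by at least $d/2$. If an orbit starts there and turns forever, then for some $s$
$$\ell_k=kd+s+O(e^{-kd/2}). \tag{13}$$

*Step 4. The choice of $\eta_\mu$.* There is a right-continuous $d$-periodic function $\sigma$ with range $\Sigma$. This is due to Sierpiński [13], and the construction is short. Divide $[0,d)$ into a sequence of half-open intervals accumulating at the right end, and repeat the division in each of them indefinitely, with lengths tending to zero. The itinerary map $[0,d)\to\mathbb N^{\mathbb N}$ is right-continuous and onto. Compose it with a continuous map of $\mathbb N^{\mathbb N}$ onto $\Sigma$.

Let $\phi$ be a smooth probability density supported in $[1,2]$. For large $\ell$ put
$$\tilde\sigma(\ell)=\int\sigma(\ell+t/\ell)\phi(t)\,dt,\qquad \tau(\ell)=\frac{\beta-\tilde\sigma(\ell)+\ell^{-1/2}}{\tilde\sigma(\ell)-\alpha+\ell^{-1/2}}.$$
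These functions are smooth, and all their derivatives grow at most polynomially. In particular $\tau'=O(\ell^2)$. Both $\tau$ and $1/\tau$ are $O(\ell^{1/2})$. If (13) holds, then $\ell_k+t/\ell_k-kd$ tends to $s$ from the right, uniformly for $t\in[1,2]$. Hence
$$\tau(\ell_k)\longrightarrow\tau_\infty=\frac{\beta-\sigma(s)}{\sigma(s)-\alpha}\in[0,\infty]. \tag{14}$$

Take a smooth even function $f\ge0$, positive exactly on $(-1,1)$ and equal to one near zero. Set
$$\eta_\alpha=f(\zeta/\zeta_1)\,e^{-\ell^2\tau(\ell)},\qquad \eta_\beta=f(\zeta/\zeta_1)\,e^{-\ell^2}.$$
The exponential factors vanish to infinite order at $\zeta=0$, so (A) holds for small $\zeta_1$.

An orbit starting on $\theta=\theta_\alpha$ with large $\ell_0$ stays, during each turn, in a compact set where both $\eta_\mu$ are positive. It therefore turns forever. The number $s$ in (13) is a uniform limit of continuous functions of $\ell_0$, and $s-\ell_0$ is bounded. Thus $s$ takes every value modulo $d$.

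*Step 5. Orbits with bounded $\theta$.* The $z$-axis is invariant and has exponent $\beta$. On every other orbit $\theta$ is nondecreasing. If it is bounded, it tends to $\theta_\alpha$ or $\theta_\beta$ modulo $2\pi$. In the second case $\hat\rho\to\beta$ by (11). In the first case, (10) gives
$$\frac d{dt}\ln|\zeta|\le-(\beta-\alpha)(1-b(\zeta))+o(1)$$
whenever $b(\zeta)<1$. Hence $b(\zeta(t))\to1$ and $\hat\rho\to\alpha$.

*Step 6. Orbits with unbounded $\theta$.* Each set $\{\theta=\theta_\mu,\ \eta_\mu(\zeta)=0\}$ is invariant, because $\dot\theta=0$ on it and its points with $b=1$ are at rest. So an orbit with unbounded $\theta$ crosses $\theta=\theta_\alpha$ at a point with $0<|\zeta|<\zeta_1$, and (13) holds.

Let $\bar\eta$ be the value of $\eta_\mu$ at the $k$th crossing of $\theta=\theta_\mu$. Since $d\ell/d\theta$ is bounded and $d\ln\eta_\mu/d\ell=O(k^4)$, the function $\eta_\mu$ stays comparable to $\bar\eta$ while $|\vartheta_\mu|\le k^{-4}$. By (12), the parts of this passage with $|\vartheta_\mu|\le k\bar\eta$ or $k^{-4}\le|\vartheta_\mu|\le\Delta$ take time $O(\ln k)$. On the remaining parts $\dot\theta=(\kappa+o(1))|\vartheta_\mu|$.

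Thus the time spent in $|\vartheta_\mu|\le k^{-4}$ is $(2/\kappa+o(1))\ln(1/\bar\eta)$. For the two meridians this gives
$$T_k^\alpha\sim\frac{2d^2}\kappa k^2\tau(\ell_k),\qquad T_k^\beta\sim\frac{2d^2}\kappa k^2.$$
During these times $\hat\rho=\alpha+o(1)$ and $\hat\rho=\beta+o(1)$, respectively. The rest of the turn takes time $O(\ln k)$.

The whole $k$th turn lasts $O(k^{5/2})$, which is negligible compared with $\sum_{j\le k}T_j^\beta$. By (14), the ratio $\sum_{j\le k}T_j^\alpha/\sum_{j\le k}T_j^\beta$ tends to $\tau_\infty$. The time average of $\hat\rho$ therefore converges to
$$\frac{\alpha\tau_\infty+\beta}{\tau_\infty+1}=\sigma(s),$$
where the fraction is read as $\alpha$ if $\tau_\infty=\infty$.

By Steps 4–6, the spectrum is $\{\alpha,\beta\}\cup\sigma(\mathbb R)=\Sigma$. ∎

## 4 A single nonnegative control

We now take $B=I$, as in [1], and let $K$ be a ray. We first show that strong damping brings the optimal dynamics close to a prescribed piecewise linear system.

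**Lemma 4.1.** Let $A$ be a matrix and $b\ne0$ a vector. Put
$$K=\{-ub:u\ge0\},\qquad C=-aI+\frac A{2a|b|^2},\qquad s=\frac t{2a|b|^2}.$$
For large $a$, the triple $(C,I,K)$ is a regulator. Its optimal trajectories are the functions $x(t)=2ae^{-at}X(s)$ with
$$X'=AX-b\big(\langle b,X\rangle+R(X)\big)_+. \tag{15}$$
Here $R$ is positively homogeneous of degree one and has Lipschitz constant $O(a^{-2})$, uniformly for bounded $A$.

**Proof.** For large $a$ the matrix $C$ is stable, so we have a regulator. Put $q=e^{-at}Q(s)$ and $\epsilon=(2a|b|)^{-2}$. System (2) becomes
$$X'=AX-b\langle b,Q\rangle_+,\qquad \epsilon(Q'+A^*Q)=Q-X.$$
The second equation is solved by
$$Q(s)=\int_0^\infty e^{-u}e^{\epsilon uA^*}X(s+\epsilon u)\,du.$$

Use the norm $\sup_{s\ge0}e^{-Ls}|X(s)|$ with $L=2\|A\|+4|b|^2$. For small $\epsilon$ the operator $X\mapsto Q$ has norm at most two. The integrated first equation is then a contraction with constant $1/2$. Its solution $X$, and also $X'$, depend on $X(0)$ in a uniformly Lipschitz way in this norm.

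The integral formula now shows that $R(X(0)):=\langle b,Q(0)-X(0)\rangle$ has Lipschitz constant $O(\epsilon)$. Uniqueness gives homogeneity and, applied to time shifts, equation (15). For large $a$ the pair $(x,q)$ lies in $L_2$, so Lemma 1.1 applies. ∎

**Theorem 4.2.** Let $n=4$, $B=I$, and let $K$ be a ray. For a nonempty open set of stable matrices $C$, the spectrum contains a nondegenerate interval, and $t^{-1}\ln|x(t)|$ has no limit along some optimal trajectory.

The proof uses Shilnikov's saddle-focus mechanism [14], which was applied to piecewise linear systems by Arneodo et al. [15].

**Proof.** *Step 1. A homoclinic loop.* Identify $\mathbb R^4$ with the polynomials $X=X_1\lambda^3+\dots+X_4$. Put
$$k=\tfrac74,\qquad l=\sqrt6,\qquad p=\lambda^2-3\lambda+3,\qquad P=(\lambda-k)(\lambda-l)p,$$
$$AX=\lambda X-X_1P,\qquad b=\lambda^4-P.$$
Since $b_1>0$, we can choose a scalar product with $\langle b,X\rangle=X_1$. All rays are isometric, so we may take $K$ as in Lemma 4.1.

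Consider (15) with $R=0$. It is linear in each of the half-spaces $X_1\le0$ and $X_1\ge0$. For these two linear systems, the Laplace transform of $X_1(\cdot)$ is $X(0)/P$ and $X(0)/\lambda^4$, respectively. The solution with $X(0)=p$ therefore has
$$X_1(s)=\frac{e^{ls}-e^{ks}}{l-k}\quad(s\le0),\qquad X_1(s)=\tfrac12s(1-s)(2-s)\quad(0\le s\le1),$$
and $X(1)=-\frac12(\lambda^2-l^2)$. With $\omega=\sqrt3/2$, it continues as
$$X_1(1+t)=-\frac{e^{3t/2}}{2\omega}\big(\sin\omega t+(k+l)I(t)\big),$$
where
$$I(t)=\int_0^te^{(t-u)/4}\sin\omega u\,du=\tfrac{16}{13}\big(\omega e^{t/4}-\omega\cos\omega t-\tfrac14\sin\omega t\big).$$
Indeed, this expression for $X_1$ is negative for all $t>0$. For $t\le\pi/\omega$ this is evident, and for $t\ge\pi/\omega$ we have $I(t)>1$.

Let $(c,cz,cw)\in\mathbb R\times\mathbb R\times\mathbb C$ be eigencoordinates of $A$ for the eigenvalues $k$, $l$ and $\frac32+i\omega$. Choose signs so that our solution has $c>0$ and $z>0$ for $s<0$. For small $\delta$, the box $c>0$, $|z|\le\delta$, $|w|\le\delta$ lies in $\{X_1<0\}$. In it,
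$$c'=kc,\qquad z'=\nu z,\qquad w'=(-\sigma+i\omega)w,\qquad \nu=l-k>\sigma=\tfrac14.$$

Our solution leaves the box at $z=\delta$, $w=0$. It returns at $z=0$, $|w|=\delta$, and we normalize the phase so that $w=\delta$ there. Comparing the coefficients of $e^{ks}$ before and after the excursion, we see that $\ln c-ks$ changes by
$$\gamma_0=\ln\frac{(l^2-k^2)e^{-k}}{2p(k)}=\ln\frac{47}{26}-\frac74\ne0.$$

The loop crosses $X_1=0$ transversally. Hence the transition of directions from $z=\delta$ to $|w|=\delta$ is a smooth local diffeomorphism $H:w\mapsto(\varphi,z)$, where $\varphi$ is the phase on arrival. We have $H(0)=0$, and the second component of $H$ is $\operatorname{Im}(c_1w)+O(|w|^2)$ with $c_1\ne0$.

*Step 2. Orbits near the loop.* Suppose an orbit enters the box with phases $\varphi_j$, stays there for times $T_j$, and leaves through $z=\delta$, for $j\in\mathbb Z$. Such orbits are described by
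$$(\varphi_{j+1},\ \delta e^{-\nu T_{j+1}})=H\big(\delta e^{i\varphi_j+(-\sigma+i\omega)T_j}\big). \tag{16}$$
Take a large integer $M$ and any itinerary $m_j\in\{M,M+1\}$. Substitute
$$\omega T_j=\pi m_j-\arg c_1-\varphi_j+\psi_j,\qquad |\varphi_j|,|\psi_j|\le1.$$
Then (16) takes the form
$$\varphi_{j+1}=O(e^{-\sigma T_j}),\qquad \sin\psi_j=O\big(e^{\sigma T_j-\nu T_{j+1}}+e^{-\sigma T_j}\big),$$
with the same bounds for the first derivatives of the right sides.

Since $\nu>\sigma$, these bounds are exponentially small in $M$. We thus have a contraction of the unit ball of $l_\infty$. Each coordinate of each iterate, starting from zero, depends on finitely many $m_j$. So the fixed point depends continuously on the itinerary in the product topology.

Let $t_j$ be the duration of the $j$th circuit, and let $\gamma_j$ be the change of $\ln c-ks$ during it. Both are continuous functions of the shifted itinerary. For a constant itinerary $m$, up to errors exponentially small in $M$,
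$$\gamma_j=\gamma_0,\qquad t_j=\pi m/\omega+\text{const}.$$
Since $\gamma_0\neq0$, we can fix $M$ so large that the ratios $\gamma_j/t_j$ for the two constant itineraries differ.

Now alternate constant blocks whose lengths tend to infinity slowly, with a prescribed limiting proportion of the symbol $M$. By continuity, $\sum\gamma_j/\sum t_j$ converges. As the proportion varies, its limit takes every value between the two ratios. Hence the limits of $s^{-1}\ln|X(s)|$ fill an interval. If the blocks grow rapidly enough, the limit does not exist.

*Step 3. Persistence.* Replace $A$ by $\tilde A$ and allow $R\ne0$, with $\|\tilde A-A\|+\operatorname{Lip}R\le\epsilon$. In the box, (15) is still linear. Its eigenvalues and eigencoordinates change by $O(\epsilon)$.

Consider two solutions starting within distance $\epsilon'$ of a point $X_0$ near the exit point of the loop. On the bounded time interval of the excursion, their difference $Y$ satisfies
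$$Y'=(A-\vartheta(s)bb^*)Y+O(\epsilon)|Y|,\qquad 0\le\vartheta\le1.$$
By transversality, outside a set of times of measure $O(\epsilon+\epsilon')$, the function $\vartheta$ equals the indicator of $\{X_1>0\}$ along the unperturbed solution from $X_0$. Apply Gronwall's inequality and let $\epsilon'\to0$. The perturbed and unperturbed flow maps over the excursion then differ by $O(\epsilon)$ in the Lipschitz norm. The same is true of $H$, since the flow is linear near both sections.

With $M$ fixed and $\epsilon$ small, the map of Step 2 remains a contraction, and the two ratios remain distinct. The conclusions of Step 2 therefore hold for (15). Finally, fix a large $a$ in Lemma 4.1 and let $\tilde A$ run through a neighborhood of $A$. The corresponding matrices $C$ form an open set, and $t^{-1}\ln|x(t)|$ is, up to $o(1)$, a nonconstant affine function of $s^{-1}\ln|X(s)|$. ∎

Theorems 1.3, 2.2 and 3.1 concern an arbitrary input matrix. We have not classified the spectra that occur with $B=I$, and we do not know whether a single nonnegative control can give an infinite spectrum when $n=3$.

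## References

1. G. Smirnov, Lyapunov exponents and transversality conditions for an infinite horizon optimal control problem, IIASA Working Paper WP-90-36, Laxenburg, 1990.
2. W.P.M.H. Heemels, S.J.L. van Eijndhoven, A.A. Stoorvogel, Linear quadratic regulator problem with positive controls, *Int. J. Control*, **70**(1998), 551–578.
3. R. Goebel, Duality and uniqueness of convex solutions to stationary Hamilton–Jacobi equations, *Trans. Amer. Math. Soc.*, **357**(2005), 2187–2203.
4. R. Goebel, M. Subbotin, Continuous time linear quadratic regulator with control constraints via convex duality, *IEEE Trans. Automat. Control*, **52**(2007), 886–892.
5. D. Estévez, D. Yakubovich, Decay rate estimations for linear quadratic optimal regulators, arXiv:1201.1786.
6. E.A. Barabanov, I.A. Volkov, The structure of the set of Lyapunov characteristic exponents of exponentially stable quasi-linear systems, *Differential Equations*, **30**(1994), 1–15.
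7. N.A. Izobov, A.V. Il'in, Construction of an arbitrary Suslin set of positive characteristic exponents in the Perron effect, *Differential Equations*, **55**(2019), 449–457.
8. M. Boldrin, L. Montrucchio, On the indeterminacy of capital accumulation paths, *J. Econom. Theory*, **40**(1986), 26–39.
9. G. Sorger, On the optimality of given feedback controls, *J. Optim. Theory Appl.*, **65**(1990), 321–329.
10. M.I. Zelikin, L.V. Lokutsievskii, R. Hildebrand, Typicality of chaotic fractal behavior of integral vortices in Hamiltonian systems with discontinuous right hand side, *J. Math. Sci.*, **221**(2017), 1–136.
11. D.J.W. Simpson, On the stability of boundary equilibria in Filippov systems, arXiv:2101.04214.
12. F. Takens, Heteroclinic attractors: time averages and moduli of topological conjugacy, *Bol. Soc. Brasil. Mat.*, **25**(1994), 107–120.
13. W. Sierpiński, Sur une propriété caractéristique des ensembles analytiques, *Fund. Math.*, **10**(1927), 169–171.
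14. L.P. Shilnikov, A case of the existence of a denumerable set of periodic motions, *Soviet Math. Dokl.*, **6**(1965), 163–166.
15. A. Arneodo, P. Coullet, C. Tresser, Oscillators with chaotic behavior: an illustration of a theorem by Shil'nikov, *J. Statist. Phys.*, **27**(1982), 171–182.
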